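# The Dimension-Free Gradient Complexity of Strongly Convex Resource Allocation under Persistent Asset Switches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Resource allocation algorithms often run while the assets that share the resources are being replaced. Dwell-time arguments certify stability when the whole team switches slowly, but in a large team some asset is nearly always new. We determine, up to absolute constants, the best dimension-free convergence exponent of deterministic first-order methods under an arbitrary switching signal. The costs are smooth and strongly convex with condition number $\kappa\ge100$. Each of $n\ge2$ assets evaluates one gradient per round, replacements are observed when they occur, and communication is not counted. We give an algorithm with local resets that converges globally and exponentially, up to an error floor that is independent of the signal. For every signal, no deterministic method improves its exponent by more than a constant factor, even with advance knowledge of the signal. When the costs share a solution and a multiplier, and each asset stays for at least $T$ rounds, the optimal long-run number of rounds per digit of accuracy has order

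$$\sqrt\kappa+\frac{\kappa}{T}+\min\Big\{\frac{n\kappa}{T},\ \frac{\kappa^{4/5}}{T^{1/5}}\Big\}.$$

The lower bounds use quadratic costs whose dimension grows with the horizon.

## I. INTRODUCTION

Dividing a budget among the members of a team is a basic task in power systems, communication networks and multi-robot missions. The membership of such a team rarely stays fixed. A drone in a data relay leaves to recharge, or a generator is taken out of service, and the replacement arrives with a different cost function. Momentum methods are sensitive to these events, because their speed comes from information collected over many gradient evaluations of the same function.

In [1], Baradaran, Le and Teel study this situation for a Laplacian version of the hybrid-inspired heavy ball method of [2]. They place an average dwell-time constraint [3] on the team's switching signal and prove semiglobal practical stability of an Omega-limit set as the switching rate tends to zero. Their simulations suggest that momentum stays useful under switching. It remains to know how much acceleration a given pattern of replacements allows, and which algorithm achieves it. The question is most pressing for large teams, where a team-wide dwell time fails although every asset is long-lived.

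Several neighboring questions have been studied. In [4], steady-state bounds are derived for random coordinate descent under random replacements. An ADMM for open networks is given in [5], and temporally coupled quadratic allocation with changing membership is treated in [6]. In [7], matrix inequalities are used to design algorithms for switched communication channels. Without switching, the optimal gradient complexity has order $\sqrt\kappa$ per digit [8], also under coupling constraints [9]. When gradients obey only pointwise inequalities relative to the solution, gradient descent is optimal [10]. The closest earlier work is [11]. It shows that changing a few edges per round can obstruct accelerated consensus, and it recovers acceleration when a connected subgraph persists. To our knowledge, matching bounds under asset replacement have not been obtained.

In this paper, we give such bounds for smooth strongly convex costs and observed replacements, counting rounds of gradient evaluations. We attach a clock to each position in the team. The speed of a clock is limited by the age of the current asset, and the clocks must stay within about $\kappa^{-1/2}$ of each other in mean square. This defines an explicit number $\Theta_t$ that depends only on $\kappa$ and the switching signal. We construct an algorithm whose error decays like $e^{-\Theta_t/2}$, down to a floor set by the disagreement among the costs (Theorem 1). No dwell time is needed. We then show, for every signal, that in sufficiently high dimension no deterministic method has worst-case error below order $e^{-C\Theta_t}$, where $C$ is an absolute constant (Theorem 2).

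Finally, we evaluate the optimal rate when each position has its own average dwell time (Theorem 3). For $n\ge\kappa$, Nesterov's rate requires a dwell time of order $\kappa^{3/2}$ in the worst case, whereas order $\kappa^{1/2}$ suffices for simultaneous replacements. Moreover, the chatter bound affects the optimal rate itself. In classical dwell-time estimates it affects only the overshoot.

Our storage function is the one behind the off-by-one constraint of [12] and the methods of [13], [14]. Obtaining hard instances from a semidefinite program follows Drori and Taylor [15], and the resisting oracle is due to Nemirovski and Yudin [16]. Our comparison of clocks is inspired by potential arguments in online scheduling [17].

## II. NOTATIONS

We write $|\cdot|$ for the Euclidean norm, $w_+=\max\{w,0\}$ and $\operatorname{avg}_i=\frac1n\sum_{i=1}^n$. Inequalities between vectors are componentwise, and $\mathbf 1$ is the vector of ones. The relation $\asymp$ means equality up to absolute constant factors. Let

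$$\psi(w):=\cosh w-1 .$$

This function is even and convex. It satisfies $\psi(w)\ge w^2/2$, $\psi(cw)\le c^2\psi(w)$ for $|c|\le1$, and $\psi(w)\le w^2$ for $|w|\le1$.

## III. SWITCHED ALLOCATION PROBLEMS

A team has $n\ge2$ positions and works in rounds $t=1,2,\dots$. A *switching signal* $\sigma$ lists, for each position, the rounds $t\ge2$ at whose start its asset is replaced. The rounds served by one asset form its *lifetime*. The *age* $\tau_{i,t}$ equals $1$ in the first round of a lifetime and then grows by one per round.

Position $i$ has a cost $\phi_{i,t}:\mathbb R^m\to\mathbb R$ that is fixed during each lifetime. The problem in round $t$ is

$$\min_{q\in\mathcal F_d}\ \sum_{i=1}^n\phi_{i,t}(q_i),\qquad \mathcal F_d:=\Big\{q\in(\mathbb R^m)^n:\ \sum_i q_i=d\Big\}.\tag{1}$$

This is the problem of [1] with $m$ resources. We write $x=(q,\lambda)$ for an allocation together with a multiplier. An initial guess $x_0\in\mathcal F_d\times\mathbb R^m$ is given.

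**Assumption 1.** Every cost is $\mu$-strongly convex and has an $L$-Lipschitz gradient, where $\kappa:=L/\mu\ge100$.

**Assumption 2.** There is $x^*=(q^*,\lambda^*)\in\mathcal F_d\times\mathbb R^m$ such that

$$|\nabla\phi_{i,t}(q_i^*)-\lambda^*|\le\varepsilon\ \ \text{for all } i,t,\qquad \operatorname{avg}_i|q_{i,0}-q_i^*|^2+\frac{|\lambda_0-\lambda^*|^2}{\mu L}\le R^2 .$$

Any finite family of costs, as in [1], satisfies Assumption 2 for some $\varepsilon$ and $R$. By strong convexity, every solution of (1) lies within root-mean-square distance $\varepsilon/\mu$ of $q^*$. The case $\varepsilon=0$ means that all rounds share a solution and a multiplier.

## IV. PRELIMINARIES

We first specify the algorithms and the switching constraint. We then introduce the clocks and analyze the weights that they generate. The section ends with our algorithm and its convergence theorem.

### A. Performance concept for first-order algorithms

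An *algorithm* is deterministic and knows $n,m,\mu,L,d$ and $x_0$. In round $t$, it uses the answers from earlier rounds to choose arbitrary points $y_{1,t},\dots,y_{n,t}$. It receives the value and gradient of each $\phi_{i,t}$ at $y_{i,t}$, and then outputs an allocation $q_t$. Memory and communication are unrestricted. The algorithm is *causal* if in round $t$ it knows $\sigma$ only up to round $t$. Its error is

$$\operatorname{err}_t:=\operatorname{avg}_i|q_{i,t}-q_i^*| .$$

### B. Average dwell time switching and the clocks

Let $T\ge1$ and let $N_0$ be a positive integer. We write $\sigma\in\mathcal D(T,N_0)$ if, for all $t_1\le t_2$, each position has at most

$$N_0+(t_2-t_1)/T\tag{2}$$

replacements in rounds $t_1,\dots,t_2$. Different positions need not be coordinated. The constraint (2) is used only for Theorem 3 and its consequences.

Now let $\sigma$ be arbitrary, and define the speed limits

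$$r_{i,t}:=\nu\min\{\tau_{i,t},\sqrt\kappa\},\qquad \nu:=\frac1{10\kappa}.$$

For $\theta\in\mathbb R^n$, let $\Lambda(\theta)$ be the unique number $b$ with $\operatorname{avg}_i\psi((b-\theta_i)_+)=\nu$. Let $\Pi(\theta)_i:=\min\{\theta_i,\Lambda(\theta)\}$. The *clocks* are

$$\theta_0:=0,\qquad \theta_t:=\Pi(\theta_{t-1}+r_t),\qquad \Theta_t:=\Lambda(\theta_t).\tag{3}$$

Thus each clock runs at its speed limit unless it would get too far ahead of the others.

The maps $\Lambda$ and $\Pi$ are nondecreasing and commute with adding a constant to all coordinates. They are concave, because the hypograph $\{(\theta,b):\operatorname{avg}_i\psi((b-\theta_i)_+)\le\nu\}$ of $\Lambda$ is convex. Also $\Lambda\circ\Pi=\Lambda$ and $\Pi\circ\Pi=\Pi$. Hence $\Theta_t=\Lambda(\theta_{t-1}+r_t)$, and

$$\theta_{i,t}\le\Theta_t,\qquad \operatorname{avg}_i\psi(\Theta_t-\theta_{i,t})=\nu,\tag{4}$$

$$\nu\le\min_i r_{i,t}\le\Theta_t-\Theta_{t-1}\le\max_i r_{i,t}.\tag{5}$$

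### C. Weight analysis

Define

$$\Omega_{i,t}:=e^{\theta_{i,t}},\qquad a_{i,t}:=\Omega_{i,t}-\Omega_{i,t-1},\qquad A_{i,t}:=A^-_{i,t}+a_{i,t},$$

where $A^-_{i,t}:=0$ if $\tau_{i,t}=1$, and $A^-_{i,t}:=A_{i,t-1}$ otherwise. So $A_{i,t}$ is the weight collected by the current asset, and a replacement resets it.

**Lemma 1.** For all $i$ and $t\ge1$, with indices omitted,

$$A\le\Omega\le(10\kappa+1)a,\qquad 4\kappa a^2\le A\Omega .$$

*Proof.* Let $\delta_t:=\theta_t-\theta_{t-1}$. Since $\Pi(\theta_{t-1})=\theta_{t-1}$ and $r_t\ge\nu\mathbf 1$, we have $\nu\le\delta_{i,t}\le r_{i,t}$. Therefore $a/\Omega\ge1-e^{-\nu}\ge1/(10\kappa+1)$. The bound $A\le\Omega$ is immediate.

Next, $r_{t+1}\le r_t+\nu\mathbf 1$, so monotonicity and concavity of $\Pi$ give

$$\theta_{t+1}\le\Pi(\theta_{t-1}+2r_t)+\nu\mathbf 1\le2\theta_t-\theta_{t-1}+\nu\mathbf 1 .$$

Thus $\delta_{i,t+1}\le\delta_{i,t}+\nu$, which implies $\delta_{i,t+1}^2-\delta_{i,t}^2\le2\nu\delta_{i,t+1}$. In the first round of a lifetime the increment equals $\nu$. Let $h$ be the sum of the increments over the current lifetime, up to and including round $t$. Summation gives $\delta_{i,t}^2\le2\nu h$. We also have $\delta_{i,t}^2\le\nu^2\kappa=\nu/10$ and $A/\Omega=1-e^{-h}\ge h/(1+h)$. Hence

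$$(a/\Omega)^2\le\delta_{i,t}^2\le2\nu\min\{h,\tfrac1{20}\}\le2.1\,\nu A/\Omega\le A/(4\kappa\Omega).\qquad\blacksquare$$

For $x=(q,\lambda)$, define

$$S_i(x):=|\lambda|^2+\mu L|q_i|^2,\qquad M_t(x):=\sum_i\Omega_{i,t}\Big[\tfrac34S_i(x)-(L+\mu)\langle\lambda,q_i\rangle\Big].$$

Each summand of $M_t$ is indefinite. The constraint on the clocks makes the sum positive definite on feasible directions.

**Lemma 2.** For $t\ge0$, we have $\operatorname{avg}_i\Omega_{i,t}^{-1}\le1.1e^{-\Theta_t}$ and

$$M_t(x)\ge\tfrac12\sum_i\Omega_{i,t}S_i(x)\qquad\text{for all }x\in\mathcal F_0\times\mathbb R^m .$$

*Proof.* Omit $t$ and put $W_i:=\Theta-\theta_i$. By (4), $\operatorname{avg}_iW_i\le\sqrt{2\nu}<0.05$. Hence $\operatorname{avg}_ie^{-W_i}\ge0.95$ and $\operatorname{avg}_ie^{W_i}\le2+2\nu-0.95\le1.1$, which is the first claim.

Since $\sum_iq_i=0$ and $(\Omega_i-e^\Theta)^2/\Omega_i=2e^\Theta\psi(W_i)$, the Cauchy–Schwarz inequality gives

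$$\Big|\sum_i\Omega_iq_i\Big|^2=\Big|\sum_i(\Omega_i-e^\Theta)q_i\Big|^2\le\frac{2\nu}{0.95}\Big(\sum_i\Omega_i\Big)\sum_i\Omega_i|q_i|^2 .$$

Moreover, $2\nu(L+\mu)^2/(0.95\mu L)\le1/4$. By the arithmetic–geometric mean inequality, the cross term of $M_t$ is therefore at most $\frac14\sum_i\Omega_iS_i(x)$ in absolute value. $\blacksquare$

### D. An optimization algorithm with local resets

Define the linear maps $P_i(x):=\lambda-\mu q_i$ and $U_i(x):=Lq_i-\lambda$. In round $t$, after the clocks are updated, position $i$ computes

$$\begin{aligned}
y_{i,t}&:=q_{i,t-1}+\frac{A^-_{i,t}}{A_{i,t}}\cdot\frac{u_{i,t-1}-U_i(x_{t-1})}{L-\mu},\\
u_{i,t}&:=Ly_{i,t}-\nabla\phi_{i,t}(y_{i,t}),\\
\gamma_{i,t}&:=\nabla\phi_{i,t}(y_{i,t})-\mu y_{i,t}-P_i(x_{t-1}),
\end{aligned}\tag{6a}$$

with $u_{i,0}:=0$. The team then sets $x_t:=x_{t-1}+\Delta_t$, where

$$\begin{aligned}
\Delta_t&:=\operatorname*{argmin}_{x\in\mathcal F_0\times\mathbb R^m}\ \{M_t(x)-\Gamma_t(x)\},\\
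\Gamma_t(x)&:=\sum_i\langle\gamma_{i,t},\,A_{i,t}P_i(x)-a_{i,t}U_i(x)\rangle .
\end{aligned}\tag{6b}$$

The minimizer is unique by Lemma 2. Eliminating the $q_i$ from the optimality conditions leaves a $2\times2$ linear system whose coefficients are sums over the team, so (6b) takes $O(nm)$ operations. The algorithm is causal and uses none of $T,N_0,R,\varepsilon$. Every output $q_t$ is feasible, although the query points need not be.

**Theorem 1.** Under Assumptions 1 and 2, for every switching signal and every $m$, algorithm (6) satisfies

$$\operatorname{err}_t\le2Re^{-\Theta_t/2}+10\,\varepsilon/\mu\qquad\text{for all }t\ge0 .$$

*Proof.* For a cost $\phi$ of position $i$, let $f:=\phi-\frac\mu2|\cdot|^2$ and

$$g(y):=\nabla f(y),\qquad u(y):=(L-\mu)y-g(y),\qquad k(y):=(L-\mu)f(y)-\tfrac12|g(y)|^2 .$$

The function $f$ is convex with an $(L-\mu)$-Lipschitz gradient. By [8, Thm. 2.1.5],

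$$f(y')\ge f(y)+\langle g(y),y'-y\rangle+\frac{|g(y')-g(y)|^2}{2(L-\mu)} .$$

This rearranges to $k(y')\ge k(y)+\langle g(y),u(y')-u(y)\rangle$. Put $g^*:=g(q_i^*)$, $u^*:=u(q_i^*)$ and

$$D(y):=k(y)-k(q_i^*)-\langle g^*,u(y)-u^*\rangle .$$

It follows that, for all $y,y'$,

$$D(y)\ge0=D(q_i^*),\qquad D(y)-D(y')\le\langle g(y)-g^*,u(y)-u(y')\rangle.\tag{7}$$

Let $D_{i,t}$ be $D(y_{i,t})$ for the cost $\phi_{i,t}$. With $A_{i,0}D_{i,0}:=0$, consider

$$V_t:=M_t(x_t-x^*)+\sum_iA_{i,t}D_{i,t}.$$

Fix $t\ge1$, let $e:=x_{t-1}-x^*$, and omit the indices $i,t$ where possible. Since $P_i(x)+U_i(x)=(L-\mu)q_i$, the equations (6a) give

$$g(y)=\gamma+P_i(x_{t-1}),\qquad Au_{i,t}-A^-u_{i,t-1}=aU_i(x_{t-1})-A\gamma .$$

With $w:=\nabla\phi_{i,t}(q_i^*)-\lambda^*$, we have $g^*=P_i(x^*)+w$ and $u^*=U_i(x^*)-w$. Apply (7) with $y'=q_i^*$ and weight $a$, and with $y'=y_{i,t-1}$ and weight $A^-$. At a replacement, $A^-=0$ and the old storage term is nonnegative. In all cases,

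$$\begin{aligned}
A_{i,t}D_{i,t}-A_{i,t-1}D_{i,t-1}&\le\langle\gamma+P_i(e)-w,\ aU_i(e)-A\gamma+aw\rangle\\
&\le-A|\gamma|^2+a\langle P_i(e),U_i(e)\rangle-\langle\gamma,AP_i(e)-aU_i(e)\rangle+Z_i,
\end{aligned}$$

where $Z_i:=\langle w,(A+a)\gamma+a(P_i(e)-U_i(e))\rangle$.

Since $e\in\mathcal F_0\times\mathbb R^m$, optimality in (6b) gives $M_t(e+\Delta)=M_t(e)+\Gamma(e)+M_t(\Delta)$. By the definition of $M_t$,

$$M_t(e)-M_{t-1}(e)=-\sum_ia\big[\langle P_i(e),U_i(e)\rangle+\tfrac14S_i(e)\big].$$

Adding these relations yields

$$V_t-V_{t-1}\le M_t(\Delta)+\sum_i\big[-A|\gamma|^2-\tfrac a4S_i(e)+Z_i\big].\tag{8}$$

Optimality also gives $M_t(\Delta)=\Gamma(\Delta)-M_t(\Delta)$. Use Lemma 2 on the right side, maximize each summand separately, and apply Lemma 1:

$$M_t(\Delta)\le\sum_i\frac{(A+a)^2+(A/\sqrt\kappa+a\sqrt\kappa)^2}{2\Omega}|\gamma|^2\le\frac{1.05^2+0.6^2}{2}\sum_iA|\gamma|^2\le\frac34\sum_iA|\gamma|^2 .$$

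Next, $a\le A$ and $|P_i(e)-U_i(e)|^2\le(\kappa+7)S_i(e)$. Young's inequality gives

$$Z_i\le\tfrac A4|\gamma|^2+\tfrac a4S_i(e)+\big(4A+(\kappa+7)a\big)\varepsilon^2 .$$

By Lemma 1, the last term is at most $42\kappa a\varepsilon^2$. So (8) becomes $V_t-V_{t-1}\le42\kappa\varepsilon^2\sum_ia_{i,t}$. Since $V_0\le\frac34n\mu LR^2$, summation and Lemma 2 give

$$\operatorname{avg}_i\Omega_{i,t}|q_{i,t}-q_i^*|^2\le\tfrac32R^2+84e^{\Theta_t}\varepsilon^2/\mu^2 .$$

Multiply by $\operatorname{avg}_i\Omega_{i,t}^{-1}\le1.1e^{-\Theta_t}$ and apply the Cauchy–Schwarz inequality. $\blacksquare$

By (5), the convergence is global and exponential under arbitrary switching. The order $\varepsilon/\mu$ of the floor cannot be improved. Indeed, take $x_0=0$, $R\ge\varepsilon/\mu$ and all costs equal to $\frac\mu2|\cdot|^2$. Assumption 2 then holds for both $(q^*,0)$ and $(-q^*,0)$ whenever $q^*\in\mathcal F_0$ and every $|q_i^*|=\varepsilon/\mu$.

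## V. ONLINE OPTIMIZATION WITH ASYNCHRONOUS SWITCHES

Consider a team of drones that are replaced one by one as their batteries run down. An operator who knew the entire replacement schedule might hope to plan around it and outperform (6). Our main result shows that, in high dimension, this improves the worst-case exponent by at most a constant factor, whatever the schedule is.

**Theorem 2.** There is an absolute constant $C$ with the following property. Fix $n\ge2$, $L/\mu\ge100$, $R>0$, a switching signal $\sigma$, a horizon $N\ge1$ and a dimension $m\ge3n(N+1)$. For every deterministic algorithm, causal or not, there are quadratic costs satisfying Assumptions 1 and 2 with $\varepsilon=0$ for which

$$|q_{i,N}-q_i^*|\ge\tfrac13Re^{-C\Theta_N}\qquad\text{for every }i .$$

The proof gives $C=16000$. We have not tried to optimize this value.

To describe the worst case under (2), let $\mathcal E_N$ be the infimum over causal algorithms of the supremum of $\operatorname{err}_N$. The supremum runs over all $m$, all $\sigma\in\mathcal D(T,N_0)$, and all costs satisfying Assumptions 1 and 2 with $\varepsilon=0$ and $R=1$. Let $s_0$ be the positive root of

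$$\kappa s\,\psi(N_0s^2/\kappa)=T,$$

and define

$$s^*:=\min\big\{\sqrt\kappa,\ T,\ \max\{1,\ T/n,\ s_0\}\big\}.\tag{9}$$

**Theorem 3.** For all $n\ge2$, $\kappa\ge100$, $T\ge1$ and $N_0\ge1$,

$$\liminf_{N\to\infty}\frac{-\log\mathcal E_N}{N}\ \asymp\ \limsup_{N\to\infty}\frac{-\log\mathcal E_N}{N}\ \asymp\ \frac{s^*}{\kappa}.$$

Algorithm (6) attains this order.

**Corollary 1.** In the setting of Theorem 3 with $N_0=1$, the optimal long-run number of rounds per digit of accuracy has order

$$\sqrt\kappa+\frac\kappa T+\min\Big\{\frac{n\kappa}T,\ \frac{\kappa^{4/5}}{T^{1/5}}\Big\}.$$

It has order $\sqrt\kappa$ if and only if $T$ is at least of order $\sqrt\kappa\min\{n,\kappa\}$.

The proofs are given in Section VII.

## VI. EXAMPLES

Suppose first that the whole team is replaced every $T$ rounds. All speed limits then coincide, so (5) and Theorems 1 and 2 give order $\sqrt\kappa+\kappa/T$ rounds per digit. The table compares this with Corollary 1 for $n\ge\kappa$.

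| Order of the dwell time $T$ | $1$ | $\kappa^{1/4}$ | $\kappa^{1/2}$ | $\kappa$ | $\kappa^{3/2}$ |
|---|---|---|---|---|---|
| Simultaneous replacements | $\kappa$ | $\kappa^{3/4}$ | $\kappa^{1/2}$ | $\kappa^{1/2}$ | $\kappa^{1/2}$ |
| Worst staggered replacements | $\kappa$ | $\kappa^{3/4}$ | $\kappa^{7/10}$ | $\kappa^{3/5}$ | $\kappa^{1/2}$ |

The exponent $1/5$ has an informal explanation. If the clocks run at speed $s/\kappa$, a new asset needs about $s$ rounds to reach that speed and falls behind by about $s^2/\kappa$. With staggered replacements, a fraction $s/T$ of the team is in this state. The constraint (4) then requires $(s/T)(s^2/\kappa)^2\lesssim1/\kappa$, that is, $s^5\lesssim\kappa T$.

As a second example, fix $T$ and $n\ge T$ and increase $N_0$. Then $s_0\to0$, and eventually $s^*=1$. Bursts of replacements can therefore remove all acceleration from a large team, however long the average dwell time is.

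## VII. THE PROOFS OF THEOREMS 2 AND 3

We first show that the causal clocks (3) keep up with clocks chosen in hindsight. We then construct hard costs from a convex program whose Lagrange multipliers are clocks of that kind. Finally, we estimate $\Theta_N$ under (2).

### A. A comparison result for clocks

**Proposition 1.** Let the real numbers $\vartheta_{i,t}$ and $c_t$, $0\le t\le N$, vanish at $t=0$ and satisfy

$$\vartheta_{i,t}-\vartheta_{i,t-1}\le r_{i,t}/8,\qquad \operatorname{avg}_i\psi\big(8(\vartheta_{i,t}-c_t)\big)\le\nu$$

for $1\le t\le N$. Then $c_N\le4\Theta_N$.

*Proof.* Let $\bar c_t:=\max_{s\le t}c_s$ and $h_t:=\bar c_t-\bar c_{t-1}\ge0$. Define auxiliary clocks by $b_0:=0$, $z_0:=0$ and

$$b_t:=\min\{b_{t-1}+h_t/2,\ \Lambda(z_{t-1}+r_t)\},\qquad z_{i,t}:=\min\{z_{i,t-1}+r_{i,t},\ b_t\}.$$

By induction, $z_t\le\theta_t$ and $b_t\le\Theta_t$. Also $b_t\le\Lambda(z_t)$, so $b_t$ is nondecreasing. Call round $t$ *blocked* if $b_t<b_{t-1}+h_t/2$.

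Put $W_{i,t}:=b_t-z_{i,t}\ge0$, $Y_{i,t}:=\vartheta_{i,t}-\bar c_t$ and $\varphi(w):=\psi(2w_+)$. The function $\varphi$ is nonnegative and nondecreasing. Define

$$F_{i,t}:=\int_{Y_{i,t}}^{Y_{i,t}+W_{i,t}}\varphi(w)\,dw\ge0,$$

so that $F_{i,0}=0$. Omitting $i$, we claim that

$$F_t-F_{t-1}\le h_t\,\varphi(Y_t+h_t)-\tfrac{h_t}2\,\varphi(Y_t+W_t).\tag{10}$$

Let $I$ be the signed integral of $\varphi$ from $Y_t+h_t$ to $Y_t+W_t+h_t/2$. Monotonicity of $\varphi$ gives

$$I\ge F_t+\tfrac{h_t}2\varphi(Y_t+W_t)-h_t\varphi(Y_t+h_t),$$

so it suffices to show $I\le F_{t-1}$. If $W_t\le h_t/2$, then $I\le0$. Otherwise $W_t>0$, so $z_t=z_{t-1}+r_t$ and $W_t-h_t/2\le W_{t-1}-r_t$. We also have $Y_t+h_t\le Y_{t-1}+r_t/8$. The interval defining $I$ therefore has length at most $W_{t-1}$ and right endpoint at most $Y_{t-1}+W_{t-1}$. Hence $I\le F_{t-1}$, which proves (10).

In every round, $Y_{i,t}+h_t\le\vartheta_{i,t-1}-c_{t-1}+r_{i,t}/8$. Convexity and $r_{i,t}^2\le\nu/10$ give

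$$\operatorname{avg}_i\varphi(Y_{i,t}+h_t)\le\tfrac12\operatorname{avg}_i\psi\big(4(\vartheta_{i,t-1}-c_{t-1})\big)+\tfrac12\operatorname{avg}_i\psi(r_{i,t}/2)\le\nu/4 .$$

In a blocked round, $\operatorname{avg}_i\psi(W_{i,t})=\nu$. Moreover $h_t>0$, so $\bar c_t=c_t$ and $\operatorname{avg}_i\psi(2Y_{i,t})\le\nu/16$. Since $0\le W\le(Y+W)_++|Y|$, we have $2\psi(W)\le\varphi(Y+W)+\psi(2Y)$. Thus $\operatorname{avg}_i\varphi(Y_{i,t}+W_{i,t})\ge\nu$ in a blocked round.

Averaging (10) over $i$ and summing over $t$ now gives

$$0\le\frac\nu4\bar c_N-\frac\nu2\sum_{t\text{ blocked}}h_t .$$

The unblocked rounds therefore carry at least half of $\sum_th_t=\bar c_N$. Hence $\Theta_N\ge b_N\ge\bar c_N/4$. $\blacksquare$

### B. A convex program for hard instances

Fix $\sigma$ and $N$, and treat round $N$ as the last round of every lifetime that contains it. By translating the variables, adding a common linear term and scaling the costs, we may assume that

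$$x_0=0,\qquad d=0,\qquad L-\mu=2 .$$

Then $\mu=2/(\kappa-1)\le2.03/\kappa$.

Let $E=E_1\oplus\dots\oplus E_{N+1}$ be an orthogonal sum, with $\dim E_t=2n$ for $t\le N$ and $\dim E_{N+1}=2$. Write $E_{\le t}:=E_1\oplus\dots\oplus E_t$ and $E_{\le0}:=\{0\}$. The space $E_t$ will hold the information revealed in round $t$.

Fix unit vectors $\xi_{i,N+1}\in E_{N+1}$ that sum to zero, and put $\ell_{N+1}:=0$. For $t\le N$, the unknowns are vectors $\xi_{i,t},\eta_{i,t},\ell_t\in E_t$ with $\sum_i\xi_{i,t}=0$. Set

$$q_i^*:=\sum_{t=1}^{N+1}\xi_{i,t},\qquad\lambda^*:=\sum_{t=1}^{N+1}\ell_t,\qquad p_{i,t}:=\ell_t-\mu\xi_{i,t}.$$

For $t\le N$, define

$$v_{i,t}:=\begin{cases}\eta_{i,t}+\sum_{s>t}p_{i,s}&\text{if $t$ ends a lifetime at position $i$},\\ \eta_{i,t}+p_{i,t+1}-\eta_{i,t+1}&\text{otherwise.}\end{cases}$$

We impose the constraints

$$\langle v_{i,t},\,v_{i,t}-q_i^*\rangle\le0\qquad\text{for all } i \text{ and } t\le N.\tag{11}$$

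**Proposition 2.** The constraints (11) have a solution with

$$\operatorname{avg}_i|q_i^*|^2+\frac{|\lambda^*|^2}{\mu L}\le9e^{32000\,\Theta_N}.$$

*Proof.* *Step 1: duality.* Subject to (11), minimize

$$J:=\sum_i\sum_{t=1}^{N+1}\langle p_{i,t},p_{i,t}-\xi_{i,t}\rangle=n|\lambda^*|^2+\mu(1+\mu)\sum_i|q_i^*|^2\ge0 .$$

Let $J^*$ be the infimum. The objective and the constraints are affine in the Gram matrices of the unknowns in $E_1,\dots,E_N$. Each Gram matrix ranges over the convex cone of positive semidefinite matrices of order $2n+1$ that have the null vector expressing $\sum_i\xi_{i,t}=0$. Every such matrix has rank at most $2n$ and is realized in $E_t$.

The program is strictly feasible. Proceed backward from $t=N$, choosing $\ell_t=0$, all $|\xi_{i,t}|$ large, and $\eta_{i,t}=\xi_{i,t}/2$. The left side of (11) is then $-|\xi_{i,t}|^2/4$ plus terms that are already fixed.

By the Lagrange multiplier theorem for strictly feasible convex programs with finite value [18, Sec. 8.3], there are $\alpha_{i,t}\ge0$ such that $J^*$ equals the infimum, over the cones, of

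$$J+\sum_{i,t}\alpha_{i,t}\langle v_{i,t},v_{i,t}-q_i^*\rangle.\tag{12}$$

Let $\alpha^-_{i,t}:=0$ if $\tau_{i,t}=1$, and $\alpha^-_{i,t}:=\alpha_{i,t-1}$ otherwise. Let $\beta_{i,t}$ be $1$ plus the sum of $\alpha_{i,s}$ over the rounds $s<t$ that end a lifetime at position $i$. Put

$$\omega_{i,0}:=1,\qquad\omega_{i,t}:=\beta_{i,t}+\alpha_{i,t}.$$

Then $\omega_{i,t-1}=\beta_{i,t}+\alpha^-_{i,t}$. Write $\bar\omega_t$ and $\underline\omega_t$ for the arithmetic and harmonic means of the $\omega_{i,t}$.

The infimum of (12) is finite, so the part of (12) belonging to each $E_t$, $t\le N$, is nonnegative on its cone. Expanding this part and restricting it to a line in $E_t$ gives

$$\sum_i\Big[\omega_{i,t-1}\,p_i(p_i-\xi_i)+(\alpha_{i,t}+\alpha^-_{i,t})\eta_i^2-\eta_i\big((\alpha_{i,t}-\alpha^-_{i,t})\xi_i+2\alpha^-_{i,t}p_i\big)\Big]\ge0\tag{13}$$

for all scalars with $\sum_i\xi_i=0$ and $p_i=\ell-\mu\xi_i$. The infimum is the constant part, which belongs to $E_{N+1}$:

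$$J^*=n\mu(1+\mu)\,\bar\omega_N.\tag{14}$$

*Step 2: the multipliers stay together.* In (13), write $\omega_i$ for $\omega_{i,t-1}$, and take $\eta=0$, $\ell=1$ and

$$\xi_i=\frac{1+2\mu}{2\mu(1+\mu)}\Big(1-\frac{\underline\omega}{\omega_i}\Big).$$

We obtain $4\mu(1+\mu)\bar\omega\ge(1+2\mu)^2(\bar\omega-\underline\omega)$. That is,

$$\bar\omega_t\le(1+2\mu)^2\,\underline\omega_t\qquad\text{for }0\le t\le N-1.\tag{15}$$

*Step 3: the multipliers obey speed limits.* Fix $i$ and $t$, keep the abbreviation $\omega_j=\omega_{j,t-1}$, and let $H:=\sum_{j\ne i}1/\omega_j$. Since $\sum_{j\ne i}\omega_j\ge(n-1)^2/H$, inequality (15) implies

$$\frac{(n-1)^2}{H}\Big(H+\frac1{\omega_i}\Big)\le n^2(1+2\mu)^2 .$$

Hence $\omega_i+1/H\le4(1+2\mu)^2\omega_i$.

Now take $\ell=0$ and $\xi_i=1$ in (13), with $\xi_j=-1/(H\omega_j)$ and $\eta_j=0$ for $j\ne i$. The terms without $\eta_i$ add up to $\mu(1+\mu)(\omega_i+1/H)\le4.5\mu\omega_i$. The discriminant in $\eta_i$ is nonpositive. With $\alpha=\alpha_{i,t}$ and $\alpha^-=\alpha^-_{i,t}$, this gives

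$$(\alpha-\alpha^--2\mu\alpha^-)^2\le18\mu\,\omega_i(\alpha+\alpha^-).$$

Since $\alpha^-\le\omega_i$, it follows that

$$\sqrt\alpha-\sqrt{\alpha^-}\le(\sqrt{18\mu}+2\mu)\sqrt{\omega_i}\le\chi\sqrt{\omega_i},\qquad\chi:=7/\sqrt\kappa .$$

The number $\beta=\beta_{i,t}$ is constant during a lifetime. Write $\alpha=\beta\sinh^2\zeta$ and $\alpha^-=\beta\sinh^2\zeta^-$ with $\zeta,\zeta^-\ge0$. Then $\omega_{i,t}=\beta\cosh^2\zeta$, $\omega_{i,t-1}=\beta\cosh^2\zeta^-$, and

$$\sinh\zeta\le\sinh\zeta^-+\chi\cosh\zeta^-\le\sinh(\zeta^-+\chi).$$

Thus $\zeta\le\zeta^-+\chi$, and induction over the lifetime gives $\zeta\le\chi\tau_{i,t}$. By convexity of $\log\cosh$,

$$\log\frac{\omega_{i,t}}{\omega_{i,t-1}}\le2\chi\tanh\zeta\le2\chi\min\{1,\chi\tau_{i,t}\}\le980\,r_{i,t}.\tag{16}$$

*Step 4: comparison.* For $t\le N-1$, set

$$\vartheta_{i,t}:=\frac{\log\omega_{i,t}}{8000},\qquad c_t:=\frac{\log(\bar\omega_t\underline\omega_t)}{16000}.$$

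By (15),

$$\operatorname{avg}_i\psi\big(8000(\vartheta_{i,t}-c_t)\big)=\sqrt{\bar\omega_t/\underline\omega_t}-1\le2\mu\le41\nu .$$

Together with (16) and $\psi(w/1000)\le10^{-6}\psi(w)$, this verifies the hypotheses of Proposition 1 up to round $N-1$. So $c_{N-1}\le4\Theta_N$. Using (15), (16) and $2\chi\le1.4$, we get

$$\bar\omega_N\le e^{2\chi}(1+2\mu)e^{8000c_{N-1}}\le4.5\,e^{32000\,\Theta_N}.$$

By (14), $J^*>0$, so there is a feasible point with $J\le2J^*$. Since $L\ge1+\mu$, the quantity to be bounded is at most $J/(n\mu(1+\mu))\le2\bar\omega_N$. $\blacksquare$

### C. Verifying that the instances hide the solution

**Lemma 3.** Suppose that (11) holds. For every lifetime $\{t_0,\dots,t_1\}$ at a position $i$, there are a symmetric operator $G$ on $E$ and a vector $b\in E_{\le t_0}$ such that

$$0\preceq G\preceq2I,\qquad(\mu I+G)q_i^*+b=\lambda^*,\qquad GE_{\le t-1}\subset E_{\le t}\quad(t_0\le t\le t_1).$$

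*Proof.* Let $G_s:=v_{i,s}v_{i,s}^{\top}/\langle v_{i,s},q_i^*\rangle$, with $G_s:=0$ if $v_{i,s}=0$. By (11), $0\preceq G_s\preceq I$ and $G_sq_i^*=v_{i,s}$. Put $G:=\sum_{s=t_0}^{t_1}G_s$.

Within the lifetime, $v_{i,s}$ and $v_{i,s'}$ are orthogonal when $|s-s'|\ge2$. Summing over even and odd $s$ separately gives $G\preceq2I$. The sum $Gq_i^*=\sum_sv_{i,s}$ telescopes to $\eta_{i,t_0}+\sum_{s>t_0}p_{i,s}$. Therefore

$$b:=\lambda^*-\mu q_i^*-Gq_i^*=\sum_{s\le t_0}p_{i,s}-\eta_{i,t_0}\in E_{\le t_0}.$$

Finally, let $t\le t_1$. The operators $G_s$ with $s\ge t$ vanish on $E_{\le t-1}$. Those with $s<t$ have range in $E_s\oplus E_{s+1}\subset E_{\le t}$. $\blacksquare$

**Proof of Theorem 2.** Take the solution from Proposition 2 and multiply all its vectors, including those in $E_{N+1}$, by $\rho:=\frac13Re^{-16000\Theta_N}$. This preserves (11), so Lemma 3 applies. For a linear isometry $O:E\to\mathbb R^m$, assign to each lifetime the cost

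$$\phi(y):=\tfrac\mu2|y|^2+\tfrac12\langle O^\top y,GO^\top y\rangle+\langle b,O^\top y\rangle .$$

After round $N$, let each position keep the cost it had in round $N$. For every $O$, these costs satisfy Assumptions 1 and 2 with $\varepsilon=0$, allocation $(Oq_i^*)_i$ and multiplier $O\lambda^*$.

We choose $O$ while running the algorithm. Once the queries of round $t$ are selected, define $O$ on $E_t$ so that its image is orthogonal to $OE_{\le t-1}$ and to all queries made so far. The later choices obey the same rule, so $O^\top y_{i,t}\in E_{\le t-1}$. By Lemma 3, the values and gradients in round $t$ depend only on the restriction of $O$ to $E_{\le t}$. They are therefore consistent with all later choices.

After round $N$, define $O$ on $E_{N+1}$ in the same way, with image also orthogonal to the $n$ outputs. There is enough room, since $\dim E+n(N+1)\le3n(N+1)$. The component of $Oq_i^*-q_{i,N}$ in $OE_{N+1}$ then has length $\rho$ for every $i$. $\blacksquare$

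### D. The clocks under average dwell time

In this subsection, $O(1)$ denotes a term that may depend on $n,\kappa,T,N_0$, but not on $N$ or $\sigma$.

**Lemma 4.** Every $\sigma\in\mathcal D(T,N_0)$ satisfies $\Theta_N\ge s^*N/(800\kappa)-O(1)$.

*Proof.* If $s^*<16$, use (5). Otherwise let $s:=\lfloor s^*/16\rfloor\ge s^*/32$ and $\bar r:=\nu s/2$. Call a position *young* when its age is at most $s$. A position that is not young has $r_{i,t}\ge2\bar r$. By (2), and counting the initial lifetime, a position is young in at most

$$s\big(1+N_0+(l+s)/T\big)\le3sN_0+sl/T$$

of any $l$ consecutive rounds.

Let $K_{i,0}:=0$. Put $K_{i,t}:=K_{i,t-1}+1$ if $i$ is young in round $t$, and $K_{i,t}:=(K_{i,t-1}-1)_+$ otherwise. Counting the rounds since $K_i$ was last zero, and using $2s\le T$, gives $K_{i,t}\le6sN_0$. The counter decreases no more often than it increases. Hence it is positive in at most $2sN/T+O(1)$ of the first $N$ rounds.

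Call round $t$ *good* if $\operatorname{avg}_i\psi(\bar rK_{i,t})\le\nu$. We claim that at most $N/8+O(1)$ of the first $N$ rounds are not good. By (9), one of the following cases holds.

- If $s\le T/(16n)$, then at most $N/8+O(1)$ rounds have any positive counter.
- If $s\le s_0/16$, then $\bar rK_{i,t}\le N_0s_0^2/(256\kappa)$, so $\psi(\bar rK_{i,t})\le256^{-2}\,T/(\kappa s_0)$. It follows that $\sum_{t\le N}\operatorname{avg}_i\psi(\bar rK_{i,t})\le\nu N/8+O(1)$, which gives the claim.

Let $j_t$ count the good rounds up to $t$. We show by induction that

$$\Theta_t\ge\bar rj_t,\qquad\theta_{i,t}\ge\bar r(j_t-K_{i,t}).$$

Both hold at $t=0$. Whether or not $i$ is young, the induction hypothesis gives

$$\theta_{i,t-1}+r_{i,t}\ge\bar r(j_{t-1}+1-K_{i,t}).$$

In a good round, this implies $\Theta_t\ge\bar r(j_{t-1}+1)$ by the definition of $\Lambda$. In any other round, $\Theta_t\ge\Theta_{t-1}\ge\bar rj_t$. The bound on $\theta_{i,t}$ then follows from (3). Hence $\Theta_N\ge\frac78\bar rN-O(1)$, and $\bar r\ge s^*/(640\kappa)$. $\blacksquare$

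**Lemma 5.** Some $\sigma\in\mathcal D(T,N_0)$ satisfies $\Theta_N\le3s^*N/\kappa+O(1)$.

*Proof.* If $s^*=\min\{\sqrt\kappa,T\}$, replace the whole team every $\lceil T\rceil$ rounds and use (5).

Otherwise $s^*=\max\{1,T/n,s_0\}<T$. Let $s:=\lceil s^*\rceil\le2s^*$ and $k:=\lceil T/s\rceil$. Then $k\le n$ and $k\le2T/s^*$. Divide the positions into $k$ groups of size at least $n/(2k)$.

Let the groups take turns of $N_0s$ rounds in cyclic order. During its turn, each member of a group starts a new lifetime in the first round and every $s$ rounds thereafter. No other replacements occur. Each position then has at most $N_0$ replacements in any window of $kN_0s\ge N_0T$ rounds, so (2) holds.

Consider a turn consisting of rounds $t+1,\dots,t'$. Every member of the active group has $\theta_{i,t'}\le\Theta_t+\nu N_0s^2$. By (4),

$$\psi\big((\Theta_{t'}-\Theta_t-\nu N_0s^2)_+\big)\le2k\nu\le\frac{T}{\kappa s_0}=\psi(N_0s_0^2/\kappa).$$

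Thus $\Theta_{t'}-\Theta_t\le1.1N_0s^2/\kappa$, which is at most $2.2s^*/\kappa$ per round. $\blacksquare$

**Proof of Theorem 3.** Theorem 1 and Lemma 4 give $-\log\mathcal E_N\ge s^*N/(1600\kappa)-O(1)$, with the bound achieved by (6). Theorem 2, applied to the signal of Lemma 5, gives $-\log\mathcal E_N\le3Cs^*N/\kappa+O(1)$. $\blacksquare$

**Proof of Corollary 1.** For $s\le\sqrt\kappa$, the quantity $\kappa s\,\psi(s^2/\kappa)$ lies between $s^5/(2\kappa)$ and $s^5/\kappa$. Hence $\min\{s_0,\sqrt\kappa\}\asymp\min\{(\kappa T)^{1/5},\sqrt\kappa\}$. Substituting this into (9) gives the stated order of $\kappa/s^*$. Comparing each term with $\sqrt\kappa$ gives the threshold. $\blacksquare$

## VIII. CONCLUSIONS

For smooth strongly convex resource allocation with observed replacements, the recursion (3) determines the best dimension-free convergence exponent of deterministic first-order methods. It does so for every switching signal, up to an absolute constant. One causal algorithm with local resets attains this exponent and remains globally stable without a dwell time. Under individual dwell-time constraints, staggered replacements can be polynomially more costly than simultaneous ones, and the chatter bound enters the rate.

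The algorithm uses sums over the whole team, and we have not determined the optimal communication cost on a sparse graph. The lower bound uses many resources and allows a new cost at every replacement. It does not cover randomized algorithms, a fixed small family of costs, or the single-resource case, in which faster methods may exist.
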